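# Marking the trail without walking every fork: Monte-Carlo planning at a logarithmic price for next states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner has a generative model of a discounted Markov decision process with $K$ actions and at most $N$ next states per action. It must estimate the optimal value of one state to accuracy $\varepsilon$. TrailBlazer does this with about $(1/\varepsilon)^{\max(2,\log(N\kappa)/\log(1/\gamma))}$ samples, paying a factor $N$ for every step of look-ahead. We show that the right factor is $\log N$. Our planner, Cairn, replaces $N\kappa$ by $O(\min\{K,\bar\kappa\log^2K\}\log(KN))$, where $\bar\kappa\le\min(K,N\kappa)$ is the growth rate of the *expected* number of near-optimal nodes. It also satisfies a problem-dependent bound that is free of $N$. A lower bound shows that the logarithm is necessary. For $N\ge K$, the Monte-Carlo rate $1/\varepsilon^2$ is attainable when $\gamma^2K\log N$ is below one absolute constant, and unattainable when it is above another.

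## 1 Introduction

In Monte-Carlo planning, a Markov decision process (MDP) is accessible through a *generative model*, which returns a random reward and next state for any state-action pair. The task is to estimate the optimal value of a given state within $\varepsilon$, with probability $1-\delta$. The *sample complexity* is the number of calls to the model.

The reachable states form a tree in which maxima over $K$ actions (MAX nodes) alternate with expectations over $N$ next states (AVG nodes). Branching over actions is expensive, since a reward can hide behind any action. Branching over next states is free in the absence of control, since the cost of Monte-Carlo averaging does not depend on $N$. We determine its price when both kinds of branching are present.

### 1.1 Related work

Sparse sampling [2] has a cost that is independent of $N$ but superpolynomial in $1/\varepsilon$. The same paper gives a lower bound based on a deterministic tree. For deterministic systems [3] and open-loop policies [4], optimistic planners have polynomial bounds governed by the number of near-optimal action sequences.

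For stochastic MDPs with finite $N$, StOP [5] has worst-case exponent $2+\log(KN)/\log(1/\gamma)$. The closest work to ours is TrailBlazer, by Grill, Valko and Munos [1]. Up to logarithmic factors, their Theorem 2 gives the bound
$$(1/\varepsilon)^{\max\left(2,\ \frac{\log(N\kappa)}{\log(1/\gamma)}+o(1)\right)},\tag{1}$$
where $\kappa\in[1,K]$ and $N\kappa$ is the growth rate of the number of near-optimal nodes. For $N=\infty$ they obtain the exponent $2+d$, with a problem-dependent $d$ that may be infinite. The later gap-dependent bound of MDP-GapE [6] also pays $KN$ per step.

Beck, Jentzen, Kleinberg and Kruse [7] use multilevel Monte Carlo to obtain a polynomial bound on arbitrary state spaces. Belomestny [8] gives bounds with exponents of order at most $\log K/(1-\gamma)$ for Wasserstein non-expansive dynamics, and exact exponents under further regularity of the transitions. These bounds do not adapt to the near-optimal set, and they do not describe the role of a finite $N$. The planners of [9, 10, 11] concern smoothed Bellman equations, whereas we keep the maximum.

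We borrow several tools:

- From [1], the near-optimal set, the grouping of repeated next states, and the separate control of bias and variance.
- Multilevel telescoping [12] and its random truncation [13]. These are applied to nested problems in [7, 14].
- Successive elimination [15], medians of means, and Hoare's random pivot [16].
- For the lower bound, priors with matching first moments, as in the estimation of nonsmooth functionals [17].

### 1.2 Our contributions

Let $\lambda=\log_2(2K)$ and $B=\min\{K,\bar\kappa\lambda^2\}$, with $\bar\kappa$ as in Section 4.1. Throughout, $C$ and $c$ denote positive absolute constants.

**Finite number of next states.** Cairn has sample complexity of order
$$(1/\varepsilon)^{\max\left(2,\ \frac{\log(CB\log(2KN))}{\log(1/\gamma)}\right)}\log(2/\delta).$$
Compared with (1), the dependence of the branching factor on $N$ is exponentially smaller. There is no $o(1)$ and no extra logarithmic factor.

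**Infinite number of next states.** On every MDP, Cairn attains the exponent $\max\bigl(3,\log(CB\lambda)/\log(1/\gamma)\bigr)$. Theorem 3 gives a trade-off that brings the $3$ arbitrarily close to $2$.

**Optimality.** Every planner pays a factor $cK\log(N/\lambda)$ per step at the Monte-Carlo rate. For $N\ge K$, this places the boundary of the $1/\varepsilon^2$ regime at $\gamma^2\asymp1/(K\log N)$. The bound (1) covers only $\gamma^2\le1/(KN)$ in the worst case.

## 2 The algorithm

**The objective.** Each state $s$ has at most $K$ actions, where $K\ge2$. A call at $(s,a)$ returns a reward $R\in[0,1]$ and a state $S\sim p(\cdot|s,a)$, independently of earlier calls. Each $p(\cdot|s,a)$ is supported on at most $N$ states. The case $N=\infty$ allows any measurable model on a standard Borel space. For $\gamma\in(0,1)$, define
$$Q(s,a)=\mathbb E[R+\gamma V(S)],\qquad V(s)=\max_aQ(s,a),\qquad\Delta(s,a)=V(s)-Q(s,a).$$
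We want to estimate $V(s_0)$ within $\varepsilon\in(0,1]$, with probability $1-\delta$.

### 2.1 Description of the algorithm

Inside the algorithm and in Appendices A–D, rewards are multiplied by $1-\gamma$, so all values lie in $[0,1]$. The optimal $H$-step values are denoted $V_H$ and $Q_H$.

Cairn has one parameter, an integer $r\ge\lambda$. Put
$$\rho=2^r,\qquad H(\sigma)=\min\{j\ge0:\gamma^j\le\sigma/(2\rho)\}.$$
A random variable $X$ is a **$\sigma$-estimate** of $v$ if
$$\operatorname{Var}X\le\sigma^2\qquad\text{and}\qquad|\mathbb EX-v|\le\sigma/\rho .$$
A node called with $(H,\sigma)$ returns a $\sigma$-estimate of its $H$-step value. Every call uses fresh randomness.

**AVG nodes.** An AVG node samples next states and groups equal ones. It then evaluates each distinct state by a telescoping sum over scales with ratio $\rho$.

> **Algorithm 1: AVG$(s,a,H,\sigma)$**
> 1. Let $H'=\min(H,H(\sigma))$. If $H'=0$, return $0$.
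> 2. Let $n=4/\sigma^2$. Draw a Poisson$(n)$ number of samples $(R_j,S_j)$ at $(s,a)$. Put $f_x=\#\{j:S_j=x\}/n$.
> 3. For each $x$ with $f_x>0$, let $X_i$ stand for a call MAX$(x,H'-1,\sigma_i)$, where $\sigma_i=\rho^i\sigma/(5\gamma)$. Let $X_i'$ stand for one copy of $X_i$ minus the mean of $\rho^2$ copies of $X_{i+1}$. With $t_i=(2\rho^2)^if_x$ and $I=\min\{i\ge0:\rho^{2i}f_x\ge1\}$, compute
> $$Y_x=\bigl(\text{mean of }\lceil t_I\rceil\text{ copies of }X_I\bigr)+\sum_{i<I}\frac1{t_i}\bigl(\text{sum of Poisson}(t_i)\text{ copies of }X_i'\bigr).$$
> 4. Return $\frac1n\sum_jR_j+\gamma\sum_xf_xY_x$.

**MAX nodes.** A MAX node discards clearly bad actions and passes the others to a subroutine, Race. The constants $C_0$ and $M_0$ are fixed in Appendix C.

> **Algorithm 2: MAX$(s,H,\sigma)$**
> 1. If $H=0$, return $0$. Otherwise let $\mathcal L$ contain all actions, and let $M=\lceil M_0\log_2(2+1/\sigma)\rceil$.
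> 2. For $\tau=1,\frac12,\frac14,\dots$, as long as $\tau\ge M\sigma$: for each $a\in\mathcal L$, take the median of $M$ calls AVG$(s,a,H,\tau/16)$. Keep in $\mathcal L$ the actions whose median is within $2\tau$ of the largest.
> 3. Let $\sigma'=\sigma/C_0$. Run Race on $\mathcal L$, where a draw of arm $a$ is AVG$(s,a,H,\sigma')/\sigma'$. Return $\sigma'$ times its output.

Race estimates the largest mean among arms of variance at most one. Let $m^*$ be the smallest power of two with $m^*\ge10r$, and let $w_i=\min\{(3/2)^i,\lambda\}$. Race maintains a set $\mathcal S$ of arms and an *incumbent* in $\mathcal S$. It uses three operations.

- A *$(u,m)$-measurement* of an arm is the median of $m$ means, each of $64/u^2$ fresh draws.
- *Select$(u)$* takes a $(u,m^*)$-measurement of each arm in $\mathcal S$ and keeps those within $2u$ of the largest. It then picks the incumbent uniformly from the new $\mathcal S$.
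- *Test$(u)$* starts with all non-incumbent arms of $\mathcal S$ as challengers. For $m=4,8,\dots,m^*$, as long as a challenger remains, it takes new $(u,m)$-measurements of the incumbent and of the remaining challengers. It keeps the challengers that exceed the incumbent by more than $6u$. It raises an *alarm* if a challenger survives the last stage.

> **Algorithm 3: Race**
> 1. Let $\mathcal S$ contain all arms and run Select$(1)$. Let $Y$ be one fresh draw of the incumbent. Draw $U$ uniformly in $[0,1]$.
> 2. For levels $\ell=1,\dots,2r$:
>    - Let $\pi_\ell=4^{-\ell}w_i$, where $i$ is the number of alarms so far. If $U>\pi_\ell$, leave the loop.
>    - Run Test$(2^{-\ell})$. On an alarm, run Select$(2^{-\ell})$ and add $(\bar X_{\rm new}-\bar X_{\rm old})/\pi_\ell$ to $Y$. Here $\bar X_{\rm new}$ and $\bar X_{\rm old}$ are means of $4^\ell$ fresh draws of the new and old incumbents.
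> 3. Return $Y$.

> **Algorithm 4: Cairn$(\varepsilon,\delta)$**
> 1. Let $\sigma=(1-\gamma)\varepsilon/4$ and $J=\lceil32\log(2/\delta)\rceil$.
> 2. Run $J$ independent copies of MAX$(s_0,H(\sigma),\sigma)$, giving them one call to the model each in turn.
> 3. When $\lceil3J/4\rceil$ copies have finished, return the median of their outputs divided by $1-\gamma$.

## 3 Key ideas

This section gives intuition only. The proofs are in the appendices.

### 3.1 A fixed ratio between bias and standard deviation

An average of $N$ equally likely children tolerates a standard deviation in each child that is $\sqrt N$ times larger than its own. It does not tolerate a larger bias. A MAX node with tied actions turns noise into bias, and suppressing that noise costs the factor $N$ in (1).

We require every estimate to have a bias bound $\rho$ times smaller than its bound on the standard deviation. When $\rho\ge\sqrt N$, about one telescoping step closes the gap. An AVG node then costs only a constant factor.

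### 3.2 Keeping the incumbent

A MAX node must now reduce its bias by a factor $\rho=2^r$. A standard multilevel estimator over $r$ dyadic levels pays $r$ in cost and $r$ again in variance.

Race adds a correction only when the incumbent is shown to be worse than another arm. Each such change halves $\mathcal S$ on average, and the total variance stays bounded. The tests are sequential, so a high confidence level is paid for only when a change is near. The resulting factor is $r\asymp\log(KN)$.

### 3.3 Pruning at a coarser scale

Bad actions must be discarded with very high confidence, but a factor $\log(1/\varepsilon)$ at each depth would destroy a polynomial bound. We therefore prune only down to the scale $M\sigma$, where $M$ repetitions are cheap. This enlarges the near-optimal set at depth $h$ by a factor that is only polynomial in $h$.

## 4 Cairn is accurate and frugal: consistency and sample complexity

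Consistency needs no assumption on $N$.

**Theorem 1.** *For every integer $r\ge\lambda$, Cairn terminates almost surely. With probability at least $1-\delta$, its output is within $\varepsilon$ of $V(s_0)$.*

### 4.1 Definition of the problem difficulty

We use the near-optimal set of [1], with depth counted in transitions.

**Definition 1.** A path $(s_0,a_0,\dots,a_{h-1},s_h)$ is *near-optimal* if $\Delta(s_j,a_j)\le16\gamma^{h-j-1}/(1-\gamma)$ for every $j<h$.

The parameter $\kappa\in[1,K]$ of [1] bounds the number of such paths by $O((N\kappa)^h)$. We weight each path by its probability instead.

**Definition 2.** Form a random subtree by keeping every action at each MAX node and one sampled child at each AVG node. Let $Z_h$ be the expected number of near-optimal paths of length $h$ in this subtree. We denote by $\bar\kappa\in[1,K]$ and $D\ge1$ any numbers such that
$$Z_h\le D\bar\kappa^h\qquad\text{for all }h\ge0.$$

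One can always take $\bar\kappa=K$ and $D=1$. With a suitable $D$, one can also take $\bar\kappa=\min(K,N\kappa)$, and $\bar\kappa=\kappa$ if all transitions are uniform over $N$ states.

Recall that $B=\min\{K,\bar\kappa\lambda^2\}$. The algorithm does not know $\bar\kappa$ or $D$. Below, $A$ denotes constants that depend only on $K$, $\gamma$ and $r$.

### 4.2 Sample complexity in the finite case

**Theorem 2.** *Let $N<\infty$ and $r=\lceil\log_2(2KN)\rceil$. With probability at least $1-\delta$, the number of calls made by Cairn satisfies*
$$n(\varepsilon,\delta)\le AD\,(1/\varepsilon)^{\max\left(2,\ \frac{\log(CB\log(2KN))}{\log(1/\gamma)}\right)}\log(2/\delta).$$

Suppose the exponent in (1) exceeds $2$. The exponent above is strictly smaller as soon as $CB\log(2KN)<N\kappa$. For an absolute constant $C'$, this holds:

- in the worst case $\kappa=K$, when $N\ge C'\lambda$;
- for every MDP with uniform transitions, when $N\ge C'\lambda^3$;
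- for every MDP, when $N\ge C'K\lambda$.

**Remark 1.** The proof uses $N$ only through the inequality $\sum_x\sqrt{p(x|s,a)}\le\sqrt N$. It therefore also covers countably infinite supports for which these sums are uniformly bounded.

### 4.3 Sample complexity in the infinite case

**Theorem 3.** *Let $N\le\infty$ and let $r\ge\lambda$ be any integer. With probability at least $1-\delta$,*
$$n(\varepsilon,\delta)\le AD\,(1/\varepsilon)^{\max\left(2+\frac2r,\ \frac{\log(CBr)}{\log(1/\gamma)}\right)}\log(2/\delta).$$

This exponent is finite for every MDP. It depends on the MDP only through the weight of the near-optimal set. In the definition of $d$ in [1], by contrast, each small gap on a path contributes a factor exponential in the remaining depth.

### 4.4 The logarithm is necessary

Fix $K\ge2$, $N<\infty$ and $\gamma$. Let $n^*(\varepsilon)$ be the least $n$ such that some planner making at most $n$ calls is $\varepsilon$-accurate with probability at least $7/8$ on every MDP with these parameters. For $\alpha\ge2$, with the convention $1/0=\infty$, put
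$$\Lambda(\alpha)=\max\Bigl\{1,\ \min\Bigl\{\log_2\frac N\lambda,\ \frac1{\alpha-2}\Bigr\}\Bigr\}.$$

**Theorem 4.** *If $cK\Lambda(\alpha)\gamma^\alpha>1$, then there is $\alpha'>\alpha$ such that $n^*(\varepsilon)\ge\varepsilon^{-\alpha'}$ for all sufficiently small $\varepsilon$.*

Conversely, $n^*(\varepsilon)=O(\varepsilon^{-\alpha})$ whenever $CK(\Lambda(\alpha)+\lambda)\gamma^\alpha\le1$. To see this, apply Theorem 2, or Theorem 3 with $r=\lceil\max(\lambda,2/(\alpha-2))\rceil$. Take $\delta=1/16$ and stop Cairn when it exceeds the stated bound.

For $N\ge K$, both $\Lambda(2)$ and $\Lambda(2)+\lambda$ are of order $\log N$. This gives the threshold.

**Corollary 1.** *There are absolute constants $0<c<C$ such that, for all $N\ge K\ge2$:*

- *if $\gamma^2K\log N\le c$, then $n^*(\varepsilon)=O(\varepsilon^{-2})$;*
- *if $\gamma^2K\log N\ge C$, then $n^*(\varepsilon)\ge\varepsilon^{-\alpha'}$ for some $\alpha'>2$ and all sufficiently small $\varepsilon$.*

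## 5 Discussion

### 5.1 On the choice of the parameter

Cairn is consistent for every $r$, so $N$ need not be known. For $j\ge1$, run the version with $r=\lceil\lambda\rceil+j-1$ at confidence parameter $2^{-j}\delta$, and give it a share $2^{-j}$ of the calls. The first answer to arrive is accurate with probability $1-\delta$. This single planner satisfies each bound of Theorems 2 and 3, with a larger $A$.

### 5.2 Comparison with TrailBlazer, and remaining gaps

Our absolute constants are large, so (1) can be the better bound for small $N$. Cairn also pays its overhead at nodes whose best action is obvious. It therefore does not recover the case $d=0$ of [1] for all $\gamma$. Interleaving the two planners gives the better of their guarantees.

For $\alpha=2$ and $N\ge K$, our upper and lower conditions match up to absolute constants. In general they differ by a factor $O(\log K)$. We do not know whether the factor $\lambda^2$ next to $\bar\kappa$ is needed.

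## Appendix A. Additional notation for the analysis

With normalized rewards, $0\le Q_H-Q_{H'}\le\gamma^{H'}$ for $H'\le H\le\infty$, and likewise for $V$. Writing $\Delta_H=V_H-Q_H$, we get $\Delta\le\Delta_H+\gamma^H$. The condition of Definition 1 becomes $\Delta(s_j,a_j)\le16\gamma^{h-j-1}$.

We use three elementary facts.

* If $m$ independent variables have mean $q$ and variance at most $v$, then
$$\mathbb P[|\text{median}-q|>t]\le(4v/t^2)^{m/2}.\tag{2}$$
Indeed, at least half of them must deviate by more than $t$. Chebyshev's inequality and a union bound over subsets give (2). In particular, a $(u,m)$-measurement errs by more than $tu$ with probability at most $(4t)^{-m}$.

* The sum of a Poisson$(t)$ number of independent copies of $X$, divided by $t$, has mean $\mathbb EX$ and variance $\mathbb E[X^2]/t$.

* Each recursive call is decided before its fresh randomness is drawn. The expected cost of all calls with given arguments is therefore their expected number times the expected cost of one such call.

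## Appendix B. Maximum depth of the search

*Layer $h$* of a call consists of its samples taken $h$ transitions below its node. Samples at the node's own state form layer $0$.

**Lemma 1.** *Every call terminates almost surely. Layer $h$ of* AVG$(s,a,H,\sigma)$ *is empty unless $h<\min(H,H(\sigma))$. In that case, $\sigma<2\rho\gamma^h$.*

*Proof.* Each call makes almost surely finitely many direct subcalls. The horizon decreases by at least one per transition, and nothing is sampled at horizon zero. The last inequality is the definition of $H(\sigma)$. ∎

## Appendix C. Consistency

**Lemma 2.** *Run Race on at most $K$ arms with arbitrary means $q_a$ and variances at most $1$. Let $q^*=\max_aq_a$, and let $n_a$ count the draws of arm $a$. For an absolute constant $C_1$,*
$$|\mathbb EY-q^*|\le C_1/\rho,\qquad\mathbb E(Y-q^*)^2\le C_1,\qquad\mathbb En_a\le C_1r\lambda^2,\qquad\sum_a\mathbb En_a\le C_1rK .$$

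*Proof.* Since $\pi_{\ell+1}\le\frac38\pi_\ell$, level $\ell$ is executed exactly when $U\le\pi_\ell$. We may thus generate the tests and selections of all $2r$ levels first, and call their record $\mathcal F$. The variable $U$ and the fresh draws entering $Y$ are generated afterwards.

Write $u_\ell=2^{-\ell}$ and $\operatorname{gap}(a)=q^*-q_a$. Let $c_\ell$ be the incumbent after level $\ell$, and fix a best arm $a^*$.

*Step 1: failures.* Let $\mathcal B$ be the event that some $(u,m^*)$-measurement errs by more than $u$. There are at most $K(4r+1)$ such measurements, and $K\le2^r$. Hence
$$\mathbb P[\mathcal B]\le K(4r+1)4^{-10r}\le2^{-16r}.$$
Let $e_0$ be the largest error in the first selection. All incumbents have gap at most $G=2+2e_0$. For $t\ge1$ we have $\mathbb P[e_0>t]\le K(4t)^{-m^*}\le t^{-10}$. Using Cauchy–Schwarz, we obtain
$$\mathbb EG^4\le C,\qquad\mathbb E[G^2;\mathcal B]\le C2^{-8r}.\tag{3}$$

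*Step 2: phases.* Number the selections from $0$. *Phase $i$* consists of the levels after selection $i$, up to and including the next alarm, or up to the end. Let $\mathcal S^i$ be its set of arms. Call phase $i$ *sound* if selection $i$ occurs and no $m^*$-measurement has failed up to and including that selection.

An accurate Select$(u)$ keeps $a^*$ and keeps only arms of gap at most $4u$. An alarm with an accurate last stage implies that the incumbent has gap greater than $4u$. So if phase $i+1$ is sound, all arms of $\mathcal S^{i+1}$ are strictly better than the incumbent of phase $i$. That incumbent is uniform on $\mathcal S^i$, so on average at most half of $\mathcal S^i$ is strictly better. By induction,
$$\mathbb E\bigl[|\mathcal S^i|;\ i\text{ sound}\bigr]\le K2^{-i},\qquad\sum_i\mathbb P[i\text{ sound}]\le\sum_i\min(1,K2^{-i})\le3\lambda.\tag{4}$$

*Step 3: overdue levels.* Call level $\ell$ *overdue* if $\operatorname{gap}(c_{\ell-1})>4u_\ell$. Let $k_i$ count the overdue levels of a sound phase $i$. They are the last levels of the phase.

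At its selection, the incumbent had gap at most four times the current $u$. At the $j$-th overdue level $\ell$, its gap therefore lies in $(2^{j+1}u_\ell,\,2^{j+2}u_\ell]$. For $j\ge2$ this exceeds $8u_\ell$. Then $a^*$ survives the test, except with probability at most $2\sum_{m=4,8,\dots}4^{-m}<1/100$. Conditionally on the start of a sound phase,
$$\mathbb P[k_i\ge j+2]\le100^{-j},\qquad\text{and so}\qquad\mathbb E4^{k_i}\le C.\tag{5}$$

*Step 4: bias.* The corrections telescope, so $\mathbb E[Y|\mathcal F]=q_{c_{2r}}$. Outside $\mathcal B$ all phases are sound, and $\operatorname{gap}(c_{2r})\le2^{k_i+2}4^{-r}$ for the last phase $i$. Summing over phases and using (3)–(5) gives
$$|\mathbb EY-q^*|\le C\lambda4^{-r}+C2^{-8r}\le C/\rho .$$

*Step 5: mean squared error.* Put $d_\ell=q_{c_\ell}-q_{c_{\ell-1}}$. The fresh draws and the variable $U$ contribute
$$\operatorname{Var}(Y|\mathcal F)\le1+\sum_{\ell\text{ alarm}}\frac{2\cdot4^{-\ell}}{\pi_\ell}+\sum_{\ell,\ell'}\frac{|d_\ell d_{\ell'}|}{\max(\pi_\ell,\pi_{\ell'})}\le1+C\sum_{\ell\text{ alarm}}\frac{1+4^\ell d_\ell^2}{4^\ell\pi_\ell}.$$
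The second inequality uses $1/\max(\pi_\ell,\pi_{\ell'})\le(3/8)^{|\ell-\ell'|/2}/\sqrt{\pi_\ell\pi_{\ell'}}$.

On $\mathcal B$, the last sum is at most $Cr16^rG^2$. By (3), this contributes at most $C$ in expectation.

Outside $\mathcal B$, the alarm ending phase $i$ has $0<d_\ell\le2^{k_i+2}u_\ell$ and $4^\ell\pi_\ell=w_i$. By (4) and (5), the expected contribution is at most
$$C\sum_i\frac{\mathbb P[i\text{ sound}]}{w_i}\le C\sum_i(2/3)^i+\frac C\lambda\sum_i\mathbb P[i\text{ sound}]\le C .$$
Finally, $\mathbb E\operatorname{gap}(c_{2r})^2\le\mathbb EG^2\le C$. This proves the second claim.

*Step 6: number of draws.* The initial selection takes at most $Cr$ draws per arm. After averaging over $U$, a $(u_\ell,m)$-measurement in phase $i$ costs $64m4^\ell\pi_\ell=64mw_i$ draws. So any level of phase $i$ costs at most $Crw_i$ per arm. Unsound phases therefore contribute at most $Cr^2\lambda\,\mathbb P[\mathcal B]\le C$ per arm.

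Consider a sound phase $i$. Its overdue levels and its final selection and correction cost at most $Crw_i$ per arm of $\mathcal S^i$ in expectation, by (5).

At a level that is not overdue, a challenger passes stage $m$ only if one of two measurements errs by more than $u_\ell$. This has probability at most $2\cdot4^{-m}$. The test thus costs each challenger at most $Cw_i$ in expectation. It costs the incumbent at most
$$Cw_i\Bigl(1+\sum_{m=4,8,\dots}m\min\{1,2|\mathcal S^i|4^{-m}\}\Bigr)\le Cw_i\log_2(2|\mathcal S^i|).$$

There are $2r$ levels in all, and $w_i\le\lambda$. With (4), this gives $\mathbb En_a\le Cr\lambda^2$. Summed over arms, a sound phase $i$ costs at most $Crw_i|\mathcal S^i|$ in conditional expectation. By (4), the total is at most $CrK\sum_i(3/4)^i$. ∎

We now fix the constants of Algorithm 2. Let $C_0=16(C_1+1)$. Choose $M_0=M_0(K,\gamma,r)\ge1$ so large that, for all $\sigma\le1$,
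$$\eta(\sigma):=K\bigl(1+\log_2(1/\sigma)\bigr)4^{-M}\le\min\bigl\{K^{-H(\sigma/C_0)},\ (\sigma/(2\rho))^2\bigr\}.\tag{6}$$
This is possible because $H(\sigma/C_0)\le A\log_2(2+1/\sigma)$. For $\sigma>1$ there is no pruning round, and we set $\eta(\sigma)=0$.

**Lemma 3.** *For all $H\ge0$ and $\sigma>0$,* AVG$(s,a,H,\sigma)$ *is a $\sigma$-estimate of $Q_H(s,a)$, and* MAX$(s,H,\sigma)$ *is a $\sigma$-estimate of $V_H(s)$.*

*Proof.* We use induction on $H$. The case $H=0$ is trivial.

*AVG node.* Replacing $H$ by $H'$ moves the target by at most $\sigma/(2\rho)$. This settles the case $H'=0$. Otherwise $\sigma<2\rho$.

Let $\mu_i(x)=\mathbb EX_i$, so that $|\mu_i(x)-V_{H'-1}(x)|\le\sigma_i/\rho$. Then $\operatorname{Var}X_i'\le2\sigma_i^2$ and $|\mathbb EX_i'|\le2\sigma_i$, which gives $\mathbb E[X_i'^2]\le6\sigma_i^2$.

Condition on the samples of step 2. The mean of $Y_x$ telescopes to $\mu_0(x)$, and
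$$\operatorname{Var}Y_x\le\frac{\sigma_I^2}{t_I}+\sum_{i<I}\frac{6\sigma_i^2}{t_i}\le\frac{12\sigma_0^2}{f_x}.$$
The conditional variance of the output is thus at most $\frac{12}{25}\sigma^2\sum_xf_x$, and $\mathbb E\sum_xf_x=1$.

The conditional mean is $\frac1n\sum_j(R_j+\gamma\mu_0(S_j))$. Each summand is within $\sigma/(5\rho)<2/5$ of $[0,1]$, so this Poisson sum has variance at most $2/n=\sigma^2/2$. The total variance is at most $\sigma^2$. The bias is at most $\sigma/(5\rho)+\sigma/(2\rho)\le\sigma/\rho$.

*MAX node.* By (2) with $t=\tau/2$, a median in round $\tau$ is within $\tau$ of $Q_H(s,a)$, except with probability $4^{-M}$. Outside an event of probability $\eta(\sigma)$, it follows that
$$\text{a best action is never removed, and survivors of round $\tau$ have }\Delta_H\le4\tau.\tag{7}$$

Condition on the final $\mathcal L$. By Lemma 2, the output estimates $\max_{a\in\mathcal L}Q_H(s,a)$ with bias at most $(C_1+1)\sigma'/\rho$ and mean squared error at most $2(C_1+1)\sigma'^2$. This maximum lies in $[0,1]$, and it equals $V_H(s)$ under (7).

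With respect to $V_H(s)$, the bias is therefore at most $(C_1+1)\sigma'/\rho+\eta(\sigma)\le\sigma/\rho$. The mean squared error is at most $4(C_1+1)\sigma'^2+2\eta(\sigma)\le\sigma^2$. ∎

### C.1 Proof of Theorem 1

By Lemma 3 and Chebyshev's inequality, each copy run to completion is within $3\sigma+\sigma/\rho+\sigma/(2\rho)\le4\sigma$ of the normalized value with probability at least $8/9$. By Hoeffding's inequality, fewer than $J/4$ copies are inaccurate, except with probability $e^{-J/32}\le\delta/2$. In that case, the median of any $\lceil3J/4\rceil$ outputs is accurate. Termination is Lemma 1. ∎

## Appendix D. Sample complexity

We treat both theorems together, using an exponent $\alpha\le3$ and an operator $\Gamma$.

- **Finite case:** $\alpha=2$ and $\Gamma\phi(s,a)=\sum_xp(x|s,a)^{1-\theta}\phi(x)$, where $\theta=1/(2r)$.
- **General case:** $\alpha=2+2/r$ and $\Gamma\phi(s,a)=\int\phi(x)\,p(dx|s,a)$.

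For nonnegative weights $w$, Hölder's inequality gives
$$\sum w^{1-\theta}\le\Bigl(\sum w\Bigr)^{1-2\theta}\Bigl(\sum\sqrt w\Bigr)^{2\theta}.\tag{8}$$
In the finite case $(K\sqrt N)^{2\theta}\le2$. Hence $1\le\Gamma1\le2$ in both cases.

We say that $\phi$ *bounds layer $h$* at a node if, for all $H$ and $\sigma$, a call to that node has at most $\phi\,\sigma^{-\alpha}$ samples in layer $h$ on average. By Lemma 1, the number $32\ge4(2\rho)^{\alpha-2}$ bounds layer $0$ at every AVG node.

In the next two lemmas, $C_2\ge1$ is an absolute constant.

**Lemma 4.** *If $\phi(x)$ bounds layer $h$ at each state $x$, then $C_2\gamma^\alpha\Gamma\phi(s,a)$ bounds layer $h+1$ at $(s,a)$.*

*Proof.* We have $\rho^2t_{i-1}=t_i/2$ and $t_I\ge1$. Given $f_x$, the state $x$ is therefore called at scale $\sigma_i$ at most $3t_i$ times on average. Its expected cost is at most
$$3\sigma_0^{-\alpha}\phi(x)\,f_x\sum_{i\le I}(2\rho^{2-\alpha})^i,\qquad\text{where }\sigma_0^{-\alpha}=(5\gamma)^\alpha\sigma^{-\alpha}.$$

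In the general case, $2\rho^{2-\alpha}=1/2$ and $\mathbb E\sum_xf_x\phi(x)=\Gamma\phi(s,a)$. This proves the claim.

In the finite case, $I\ge1$ implies $\rho^{2(I-1)}f_x<1$, that is, $2^{I-1}<f_x^{-\theta}$. Hence $f_x\sum_{i\le I}2^i\le2f_x+4f_x^{1-\theta}$. Since $\mathbb Ef_x=p(x|s,a)$, Jensen's inequality bounds the expectation by $6p(x|s,a)^{1-\theta}$. ∎

**Lemma 5.** *There is $A_1=A_1(K,\gamma,r)$ with the following property. Call $(s,a)$ $h$-good if $\Delta(s,a)\le A_1(h+1)\gamma^h$. Suppose that, for every $a$, both $\phi(s,a)$ and a common number $\bar\phi$ bound layer $h$ at $(s,a)$. Then each of*
$$C_2rK\bar\phi\qquad\text{and}\qquad C_2r\lambda^2\Bigl(K^{-h}\bar\phi+\sum_{a:\ h\text{-good}}\phi(s,a)\Bigr)$$
*bounds layer $h$ at $s$.*

*Proof.* Give a subcall at scale $\varsigma$ the weight $\varsigma^{-\alpha}$. The pruning calls to one action have total weight at most
$$\sum_{\tau\ge M\sigma}M(\tau/16)^{-\alpha}\le C\sigma^{-\alpha}.$$
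By Lemma 2, given $\mathcal L$, the Race calls have expected weight at most $Cr\lambda^2\sigma^{-\alpha}$ per action and $CrK\sigma^{-\alpha}$ in total. This proves the first bound. It also accounts for the good actions in the second.

All subcalls have scale at least $\sigma/C_0$. By Lemma 1, we may assume that $h<H$ and $h<H(\sigma/C_0)$. Suppose that (7) holds and that action $a$ receives a call at a scale below $2\rho\gamma^h$. Only such calls can reach layer $h$.

- If the call belongs to round $\tau$, then $\Delta_H(s,a)\le8\tau\le256\rho\gamma^h$.
- If it belongs to Race, then $\Delta_H(s,a)\le8M\sigma$ and $\sigma<2C_0\rho\gamma^h$. The first inequality also holds when there is no pruning round, since then $M\sigma>1$. As $\sigma\log_2(2+1/\sigma)$ is increasing, we get $\Delta_H(s,a)\le A(h+1)\gamma^h$.

Since $\Delta\le\Delta_H+\gamma^h$, the action is $h$-good for a suitable $A_1$.

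An action that is not $h$-good thus enters any such round, or Race, with probability at most $\eta(\sigma)$. By (6), $\eta(\sigma)\le K^{-h-1}$. Together these actions contribute at most $Cr\lambda^2K^{-h}\bar\phi\,\sigma^{-\alpha}$. ∎

Define $W_{-1}=1$ and
$$W_h(s)=1+\sum_{a:\ h\text{-good}}\Gamma W_{h-1}(s,a).$$

**Lemma 6.** $W_h(s_0)\le AD(4\bar\kappa)^h$.

*Proof.* Unrolling the recursion expresses $W_h(s_0)$ as a sum over $t=0,\dots,h+1$. Term $t$ is the total weight of the paths of length $t$ whose step $j$ is $(h-j)$-good for every $j<t$. A path is weighted by its transition probability, raised to the power $1-\theta$ in the finite case.

Let $m\ge0$ be the least integer with $A_1(h+1)\gamma^m\le1$. These paths satisfy $\Delta(s_j,a_j)\le\gamma^{h-m-j}$. Their prefixes of length $t'=\max(0,\min(t,h-m))$ are therefore near-optimal. Since $t-t'\le m+1$, the total probability weight of the paths is at most
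$$K^{m+1}Z_{t'}\le K^{m+1}D\bar\kappa^h .$$

In the finite case, the square roots of the path probabilities sum to at most $(K\sqrt N)^t$. By (8), term $t$ is at most $2^tK^{m+1}D\bar\kappa^h$, and this bound holds in both cases. Finally, $K^{m+1}$ is bounded by a polynomial in $h$, so $K^{m+1}\le A2^h$. Summing over $t$ concludes. ∎

### D.1 Proof of Theorems 2 and 3

Put $g_0=2C_2^2rK\gamma^\alpha$ and $g=2C_2^2r\lambda^2\gamma^\alpha$.

We first use Lemma 4, the first bound of Lemma 5, and $\Gamma1\le2$. By induction on $h$, layer $h$ is bounded by $32g_0^h$ at every AVG node and by $32C_2rKg_0^h$ at every MAX node.

Next we use the second bound of Lemma 5, with $\bar\phi=32g_0^h\le32(gK)^h$. A second induction shows that layer $h$ is bounded by $32g^h\,\Gamma W_{h-1}(s,a)$ at $(s,a)$ and by $32C_2r\lambda^2g^hW_h(s)$ at $s$.

By Lemma 6, layer $h$ at the root is thus bounded by $AD(b\gamma^\alpha)^h$, where $b=8C_2^2rB$. Let
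$$\alpha^*=\max\Bigl(\alpha,\frac{\log(2b)}{\log(1/\gamma)}\Bigr),$$
so that $b\gamma^{\alpha^*}\le1/2$. Only layers $h<H(\sigma)$ are reached, and for them $\gamma^{-h}<2\rho/\sigma$. The expected cost $\bar n$ of one copy therefore satisfies
$$\bar n\le AD\sigma^{-\alpha}\sum_{h<H(\sigma)}2^{-h}\gamma^{-(\alpha^*-\alpha)h}\le2AD\,(2\rho)^{\alpha^*-\alpha}\sigma^{-\alpha^*}.$$

By the inequalities of Markov and Hoeffding, fewer than $J/4$ copies need more than $8\bar n$ calls, except with probability $e^{-J/32}\le\delta/2$. In that case, Cairn stops after at most $J(8\bar n+1)$ calls. Substituting $\sigma=(1-\gamma)\varepsilon/4$ and the values of $\alpha$ and $r$ proves both theorems. ∎

## Appendix E. Lower bound

Rewards are not normalized in this appendix.

### E.1 A family of random trees

Fix an integer $k\ge1$ with $N\ge\lambda2^{4k+18}$, and let $b_j=2^{-(k+2)j-1}$. We define a random tree of *height* $j$ and *parameter* $x\in[-b_j,b_j]$, rooted at an AVG node.

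A tree of height $0$ is a *leaf*. Its reward is Bernoulli with mean $(1+x)/2$, and all later rewards are zero.

For $j\ge1$, the root has reward zero and $N$ equally likely children. Each child is a MAX node whose $K$ actions are independent trees of height $j-1$, with parameters $q=(q_1,\dots,q_K)$. The vectors $q$ of the children are drawn independently from a law $\mu_x$, defined as follows.

Let $m_\ell=2^{-\ell}b_{j-1}$ for $1\le\ell\le k$. Let $\omega_0$ be the point mass at $q=0$. Under $\omega_\ell$, one uniformly chosen coordinate equals $\pm m_\ell$ with a uniform sign, and the other coordinates are zero. Put
$$\mu_0=\frac12\omega_0+\frac1{2k}\sum_{\ell=1}^k\omega_\ell,\qquad\nu=\frac1k\sum_{\ell=1}^k\frac{\omega_\ell-\omega_0}{m_\ell},\qquad\mu_x=\mu_0+x\nu .$$
Since $|d\nu/d\mu_0|\le2/m_k=1/(2b_j)$, each $\mu_x$ is a probability measure.

Write the value of the tree as $\gamma^jv_j$. As $\mu_x$ is affine in $x$, we have $\mathbb E_xv_j=\bar v_j+\beta_jx$ for some numbers $\bar v_j$ and $\beta_j$.

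**Lemma 7.** *We have $\beta_j\ge4^{-j}/2$. For all $|x|\le b_j$,*
$$\|v_j-\mathbb E_xv_j\|_{L^\lambda}\le2^{-k}\beta_jb_j/16 .$$

*Proof.* For $j=0$, the value is deterministic and $\beta_0=1/2$. For the induction step, write $\beta=\beta_{j-1}$ and $b=b_{j-1}$.

Given $q$, each action's undiscounted value differs from its mean by at most $\beta m_k/16$ in $L^\lambda$. Since $K^{1/\lambda}\le2$, the value of the MAX node is within $\beta m_k/8$ of $\bar v_{j-1}+\beta\max_aq_a$ in $L^\lambda$.

Under $\omega_\ell$, the mean of $\max_aq_a$ is $m_\ell/2$, because $K\ge2$. Therefore
$$\beta_j\ge\frac1k\sum_\ell\frac{\beta m_\ell/2-\beta m_k/4}{m_\ell}\ge\frac\beta4 .$$

The centered value of each child has $L^\lambda$ norm at most $2\beta b$. For independent centered variables and $\lambda\ge2$, Rio's inequality [18] states that $\|\sum_iX_i\|_{L^\lambda}^2\le(\lambda-1)\sum_i\|X_i\|_{L^\lambda}^2$. Hence
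$$\|v_j-\mathbb E_xv_j\|_{L^\lambda}\le2\beta b\sqrt{\lambda/N}\le2^{-2k-8}\beta b\le2^{-k}\beta_jb_j/16 .\qquad∎$$

### E.2 The information in a transcript

The shape of the tree and its transitions do not depend on the parameters. We reveal them to the planner and count only queries to leaves.

Consider a planner that makes at most $n$ queries, with its random seed known at time zero. Let $\mathbb P_x$ be the law of its transcript on a tree of height $j$ and parameter $x$. At time $t$, the likelihood ratio has the form
$$L_t(x)=\frac{d\mathbb P_x}{d\mathbb P_0}=\prod_i\bigl(1+x\,\xi_i(t)\bigr).\tag{9}$$
Here the $\xi_i$ are $\mathbb P_0$-martingales that start at $0$ and are bounded by $1/(2b_j)$. Each query changes only one of them.

For $j=0$, take $\xi_i$ to be the $i$-th answer coded as $\pm1$, and zero until that answer arrives.

For $j\ge1$, the likelihood factorizes over the $N$ children. Let $F_i(q)$ be the likelihood of the answers received below child $i$ when its vector is $q$. Then
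$$\xi_i=\frac{\int F_i\,d\nu}{\int F_i\,d\mu_0}.$$
This is the posterior mean of $d\nu/d\mu_0$ under $\mathbb P_0$, so it has the stated properties.

Put $S_t=\sum_i\xi_i(t)$, $T_t=\sum_i\xi_i(t)^2$ and $\bar L_t(m)=\frac12(L_t(m)+L_t(-m))$. The next lemma shows that all scales $m$ share a single budget of information.

**Lemma 8.** *Summing over $m=2^{-\ell}b_j$ with $\ell\ge1$,*
$$\sum_m\frac1{m^2}\,\mathbb E_0\frac{(\bar L_n(m)-1)^2}{\bar L_n(m)+1}\le150\,\mathbb E_0T_n .$$

*Proof.* No two of the $\xi_i$ move together, so $\mathbb E_0S_n^2=\mathbb E_0T_n$. Let $\Theta=\max_t(S_t^2+T_t)$. Doob's inequality for the vector martingale $(S,\xi_1,\xi_2,\dots)$ gives $\mathbb E_0\Theta\le8\,\mathbb E_0T_n$.

Fix $m$. For $|z|\le1/2$ we have $z-z^2\le\log(1+z)\le z$. Hence
$$e^{-m^2T_t}\cosh(mS_t)\le\bar L_t(m)\le\cosh(mS_t).$$
It follows that $|\bar L_t(m)-1|\le m^2(S_t^2+T_t)$ whenever the right-hand side is at most $1$. On the event $\{m^2\Theta\le1\}$, the ratio in the lemma is thus at most $m^4\Theta^2$.

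On the complementary event, let $\zeta$ be the first time at which $m^2(S_t^2+T_t)>1$. One query multiplies a product (9) by at most $3$, so $\bar L_\zeta\le3\bar L_{\zeta-1}\le6$. The ratio is at most $\bar L_n+1$. By optional stopping, its expectation on this event is at most $7\,\mathbb P_0[m^2\Theta>1]$.

The sum in the lemma is therefore at most
$$7\,\mathbb E_0\sum_m\min(m^{-2},m^2\Theta^2)\le7\cdot\tfrac83\,\mathbb E_0\Theta\le150\,\mathbb E_0T_n .\qquad∎$$

**Lemma 9.** *For every planner making a bounded number of queries to a tree of height $j$,*
$$\mathbb E_0T_n\le\Bigl(\frac{600}{Kk}\Bigr)^j\,\mathbb E_0[\text{number of queries}].$$

*Proof.* Equality holds for $j=0$. For $j\ge1$, fix a child $i$. Let $\mathbb P'$ be $\mathbb P_0$ conditioned on this child having $q=0$. This event has probability $1/2$, so $\mathbb E'\le2\,\mathbb E_0$ on nonnegative variables.

Let $n_{i,a}$ count the queries below action $a$ of child $i$. Let $L_{\ell,a}$ be the final symmetrized ratio $\bar L(m_\ell)$ of that subtree. With averages taken over the $Kk$ pairs $(\ell,a)$,
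$$\xi_i(n)=\frac{\operatorname{avg}\,(L_{\ell,a}-1)/m_\ell}{\operatorname{avg}\,(L_{\ell,a}+1)/2}.$$
The denominator is the density of the transcript under $\mathbb P_0$ with respect to $\mathbb P'$. Changing measure and using the joint convexity of $(y,z)\mapsto y^2/z$, we get
$$\mathbb E_0\xi_i(n)^2\le\frac2{Kk}\sum_a\sum_\ell\frac1{m_\ell^2}\,\mathbb E'\frac{(L_{\ell,a}-1)^2}{L_{\ell,a}+1}.$$

Under $\mathbb P'$, the subtree at action $a$ has height $j-1$ and parameter $0$. It is independent of the rest of the tree, which can be regarded as part of the planner's seed. Lemma 8 and the induction hypothesis therefore give
$$\mathbb E_0\xi_i(n)^2\le\frac{300}{Kk}\Bigl(\frac{600}{Kk}\Bigr)^{j-1}\sum_a\mathbb E'n_{i,a}\le\Bigl(\frac{600}{Kk}\Bigr)^j\sum_a\mathbb E_0n_{i,a}.$$
Summing over $i$ concludes. ∎

### E.3 Proof of Theorem 4

Let $s_0$ have a single action, which is a tree of height $H$. We compare the parameters $x=0$ and $x=b_H$.

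By Lemma 7, the two mean values differ by
$$\gamma^H\beta_Hb_H\ge5\varepsilon_H,\qquad\text{where }\varepsilon_H=\tfrac1{20}(\gamma2^{-k-4})^H .$$
By the same lemma and Chebyshev's inequality, under either parameter the value is within a quarter of this difference from its mean with probability at least $63/64$.

An $\varepsilon_H$-accurate planner thus distinguishes the two parameters, with each error probability at most $1/8+1/64$. The total variation distance between the two transcripts is then at least $23/32$. Pinsker's inequality, (9) and Lemma 9 give
$$1\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{b_H})\le\mathbb E_0\bigl[-b_HS_n+b_H^2T_n\bigr]\le b_H^2\Bigl(\frac{600}{Kk}\Bigr)^Hn .$$
If $\alpha\le3$ and $(\alpha-2)k\le1$, this yields
$$\varepsilon_H^\alpha\,n^*(\varepsilon_H)\ge\frac4{20^3}\Bigl(\frac{Kk\gamma^\alpha}{600\cdot2^9}\Bigr)^H.\tag{10}$$

Take $c=1/(600\cdot2^{12})$ and write $\Lambda=\Lambda(\alpha)$.

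*Case $\Lambda\ge44$.* Let $k=\lfloor(\Lambda-18)/4\rfloor$, so that $k\ge\Lambda/8$. Then $N\ge\lambda2^{4k+18}$, $\alpha\le3$ and $(\alpha-2)k\le1$. The hypothesis $cK\Lambda\gamma^\alpha>1$ makes the base in (10) larger than $1$.

*Case $\Lambda<44$.* The hypothesis gives $K\gamma^\alpha>1$, and we use the deterministic construction of [2]. In a $K$-ary tree, either all rewards are zero, or one uniformly chosen pair among the $K^H$ state-action pairs at step $H-1$ has reward $1$. A planner making $n$ calls finds that pair with probability at most $n/K^H$. With $\varepsilon_H=\gamma^{H-1}/3$, it follows that $n^*(\varepsilon_H)\ge\frac34K^H$.

In both cases, $\varepsilon_H$ decreases geometrically and $\varepsilon_H^\alpha n^*(\varepsilon_H)$ grows at least geometrically. Since $n^*$ is nonincreasing, there is $\alpha'>\alpha$ with $n^*(\varepsilon)\ge\varepsilon^{-\alpha'}$ for all sufficiently small $\varepsilon$. ∎
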